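# Learning to Commit with the Optimal Number of Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader who does not know the follower's payoffs can learn an optimal commitment by observing best responses. For games with $m$ leader actions, $n$ follower actions and $L$-bit payoffs, the algorithms of Peng et al. (2019) and Bacchiocchi et al. (2025) have sample bounds that grow like $\binom{m+n}{m}$. We show that the sample complexity is
$$\Theta\left(\binom{n-1+\lfloor m/2\rfloor}{n-1}+mnL\right).$$
The implied constants are absolute, and the result holds for all $m\ge2$ and $n\ge3$ once $L$ exceeds a threshold of order $\min\{m,n\}\log(m+n)$. Our algorithm is deterministic, and our lower bound holds against randomized algorithms. For identifying the follower's best-response regions deterministically, we determine the complexity up to an additive $O(mn(L+\log m))$.

## Introduction

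In a Stackelberg game the leader announces a mixed strategy and the follower best responds. When both payoff matrices are known, an optimal commitment can be computed by linear programming (Conitzer and Sandholm 2006). In applications such as security (Tambe 2011), the leader typically sees the follower's choices but not the payoffs behind them. Letchford, Conitzer, and Munagala (2009) therefore asked how many commitments the leader must try before an optimal one can be named. Each trial is called a *sample*.

Samples serve two purposes. They locate the hyperplanes between responses that have been seen, and they rule out responses that have not. We determine the cost of both tasks, with $m$ and $n$ allowed to grow together.

### Our Contributions

The main theorem of Peng et al. (2019) identifies the best-response regions with $O(mn^2L+\mathrm{Ext})$ samples. Here $\mathrm{Ext}\le n\binom{m+n}{m}$ counts intersection points of separating and boundary hyperplanes. Their algorithm is randomized and assumes non-degeneracy, a lower bound on volumes, and control over ties. Bacchiocchi et al. (2025) pointed out cases in which it fails, removed the assumptions, and obtained $\tilde O\big(n^2(m^7L\log(1/\zeta)+\binom{m+n}{m})\big)$ samples with failure probability $\zeta$. To our knowledge these are the best previous bounds. On the other side, Peng et al. proved a lower bound of $2^{\Omega(m)}$ for $n=m+2$.

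Let $V\le\mathrm{Ext}$ be the number of distinct vertices of the best-response regions, and put
$$\Phi=\binom{n-1+\lfloor m/2\rfloor}{n-1}+\binom{n-1+\lfloor (m-1)/2\rfloor}{n-1}-1 .$$

- We give a deterministic algorithm, INFER-SEARCH, that identifies the regions with $\min\{V,\Phi\}+O(mn(L+\log m))$ samples under arbitrary tie-breaking (Theorem 3). It measures at most $2n-3$ separating hyperplanes and infers the others. Its running time is polynomial in its worst-case sample bound.
- For $n\ge3$ and $L\ge(2\min\{m,n\}+5)\log_2(m+n)+3$, every randomized algorithm needs $\Omega(\Phi+mnL)$ samples to find an optimal commitment, and every deterministic one needs at least $\Phi-1$ (Theorem 10). The upper and lower bounds agree up to an absolute constant. For deterministic identification of the regions, even the coefficient $1$ of $\Phi$ is optimal.
- The term $V$ is necessary game by game, as soon as there is one unused action and enough precision to hide it (Theorem 14).

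Three special cases are shown below. The last row assumes the conditions of Theorem 10.

| | $m$ fixed | $n$ fixed | $m=n$, $L=\mathrm{poly}(n)$ |
|---|---|---|---|
| Peng et al. | $O(n^{m+1}+n^2L)$ | $O(m^n+mL)$ | $4^n\,\mathrm{poly}(n)$ |
| Bacchiocchi et al. | $\tilde O(n^{m+2}+n^2L)$ | $\tilde O(m^n+m^7L)$ | $4^n\,\mathrm{poly}(n)$ |
| This paper | $\Theta(n^{\lfloor m/2\rfloor}+nL)$ | $\Theta(m^{n-1}+mL)$ | $\Theta\big((27/4)^{n/2}/\sqrt n\big)$ |

### Related Work

Our algorithm keeps the outline of Peng et al. (2019): separate the known actions, then test extreme points. The idea of hiding an action near a vertex is also theirs. From Bacchiocchi et al. (2025) we take the device of sampling next to a point to avoid ties, and the observation that bit lengths must be controlled.

Several works study neighboring query problems. Goldberg and Marmolejo-Cossío (2018) learn convex partitions approximately when the dimension or the number of parts is constant. Dickerson, Eppstein, and Goodrich (2010) do so for planar Voronoi diagrams. Charging queries to faces of an unknown polytope goes back to geometric probing (Dobkin, Edelsbrunner, and Yap 1990).

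The closest precedent for our first lower bound is due to Bei, Chen, and Zhang (2015). They use dual cyclic polytopes to show that a linear program with $k$ unknown constraints in $d$ variables needs $\Omega(k^{\lfloor d/2\rfloor})$ queries. In game theory, the upper bound theorem and cyclic polytopes have been used to count Nash equilibria (Keiding 1997; von Stengel 1999).

Two further tools come from other areas. The linear space behind our inference step is the space of parallel redrawings of rigidity theory (Schulze and Whiteley 2017). Our procedure for measuring a hyperplane is a form of lexicographic differentiation (Nesterov 2005).

## Preliminary

**Stackelberg Games.** Let $m,n\ge2$, and let $\Delta\subset\mathbb R^m$ be the simplex of commitments. Follower action $j\in[n]$ has a payoff column $u_j$ for the follower and a known column $\ell_j$ for the leader. In an *$L$-bit game* the follower's payoffs are multiples of $2^{-L}$ in $[-1,1]$. In the algorithm we rescale them to integers of absolute value at most $2^L$.

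We assume that $u_1,\dots,u_n$ are distinct, as do Peng et al. and the main text of Bacchiocchi et al. Without this assumption the regions cannot in general be identified, since tie-breaking can imitate a strict preference. We make no other non-degeneracy or volume assumption. The appendix treats equal columns and payoffs given as fractions.

We identify a nonzero vector $x\ge0$ with the commitment $x/\|x\|_1$, so regions are cones in the nonnegative orthant.

**Definition 1 (Regions and vertices).** For $j\in S\subseteq[n]$, let
$$\mathcal P_j^S=\{x\ge0:(u_j-u_k)\cdot x\ge0\ \text{ for all }k\in S\},\qquad \mathcal P_j=\mathcal P_j^{[n]}.$$
A *vertex* of a cone is an extreme ray, represented by its primitive integer vector. Let $\mathcal V(S)$ be the set of vertices of the cones $\mathcal P_j^S$, $j\in S$, and let $V=|\mathcal V([n])|$. To *identify the regions* is to list the actions whose regions are full-dimensional, with inequalities describing each such region.

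**Response Oracle.** A sample at $x$ returns an action $\mathcal R(x)$ with $x\in\mathcal P_{\mathcal R(x)}$. Samples may be adaptive, and the algorithm knows $m$, $n$ and $L$. For identifying regions, ties may be broken arbitrarily. For finding an optimal commitment we follow the usual convention that ties favor the leader. The optimal value is then $\max_j\max_{p\in\mathcal P_j\cap\Delta}\ell_j\cdot p$.

**Previous Results.** For $N>m$ let
$$\mu(m,N)=\binom{N-\lceil m/2\rceil}{\lfloor m/2\rfloor}+\binom{N-\lfloor m/2\rfloor-1}{\lceil m/2\rceil-1},$$
so that $\Phi=\mu(m,m+n-1)-1$.

**Theorem 2 (McMullen 1970; Gale 1963).** *An $m$-dimensional polytope with at most $N$ facets has at most $\mu(m,N)$ vertices. Exactly $\mu(m,N)$ subsets $Z\subset[N]$ of size $m$ have the property that $\prod_{z\in Z}(t-z)$ has the same sign at all $t\in[N]\setminus Z$.*

These subsets are the facets of the cyclic polytope, and we call them *Gale sets*.

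The *height* of a reduced fraction $a/b$ is $\max\{|a|,|b|\}$. An unknown fraction $s$ of height at most $G$ can be found exactly, in polynomial time, with $O(\log G)$ questions of the form "is $s\le t$?" (Papadimitriou 1979). We also use the standard polynomial-time algorithms for linear programming and Carathéodory decomposition (Schrijver 1986).

## Learning Stackelberg Game Strategies

Let $D=2^{L+1}$, and let $\mathcal H$ be the set of nonzero $h\in\mathbb Z^m$ with $\|h\|_\infty\le D$. It contains every difference $u_j-u_k$ with $j\ne k$. A vector $x$ is *generic* if $x>0$ and $h\cdot x\ne0$ for all $h\in\mathcal H$. A generic vector has a unique best response and lies in the interior of that response's region.

Put $B=D+1$ and $K=(2mBD)^m$. An integer vector is *short* if its entries lie in $[0,K]$. Note that $\log K=O(m(L+\log m))$. For an integer vector $v\ge0$, define
$$\hat v=B^mv+(1,B,\dots,B^{m-1}).$$

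The algorithm maintains three sets.

- $S$ is a set of follower actions. Each $j\in S$ has an *anchor*, a short generic vector $q_j$ with $\mathcal R(q_j)=j$.
- $E$ is a set of *records* $(j,k,h,y)$. Here $h\in\mathcal H$ is a positive multiple of $u_j-u_k$, and $y$ is generic with $\mathcal R(y)=k$.
- $C$ is a set of vertices at which some action of $S$ is known to be a best response.

A record reveals the direction of $u_j-u_k$ but not its length. We collect this information in the linear spaces
$$W=\{(w_1,\dots,w_n)\in(\mathbb R^m)^n: w_j-w_k\in\mathbb Rh\ \text{ for all }(j,k,h,y)\in E\},$$
$$W_{jk}=\{w_j-w_k:w\in W\}.$$
The true matrix $u$ lies in $W$, so $0\ne u_j-u_k\in W_{jk}$. Call the pair $\{j,k\}$ *determined* if $\dim W_{jk}=1$.

For a determined pair with $j\in S$, let $h_{jk}$ be the primitive integer vector in $W_{jk}$ with $h_{jk}\cdot q_j>0$. It is a positive multiple of $u_j-u_k$, it belongs to $\mathcal H$, and it can be computed without samples. For $j\in S$ we therefore know the cone
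$$\mathcal U_j=\{x\ge0:h_{jk}\cdot x\ge0\ \text{ for all determined }\{j,k\}\}\ \supseteq\ \mathcal P_j .$$
Given a point $y\in\mathcal U_j\setminus\mathcal P_j$, the subroutine MEASURE$(j,y)$ of Claim 5 produces a new record.

**Algorithm 1** INFER-SEARCH

Start with $S=\{\mathcal R(\hat0)\}$, with anchor $\hat0$, and $E=C=\emptyset$. Repeatedly apply the first rule whose condition holds.

1. *Some record $(j,k,h,y)$ has $k\notin S$.* If $y\in\mathcal U_i$ for some $i\in S$, add MEASURE$(i,y)$ to $E$. Otherwise compute a short generic $q\notin\bigcup_{i\in S}\mathcal U_i$, and add $\mathcal R(q)$ to $S$ with anchor $q$.
2. *$\mathcal U_i\cap\mathcal U_j$ has an interior point for distinct $i,j\in S$.* Sample a generic $y$ in this intersection. Name the two actions so that $\mathcal R(y)\ne i$, and add MEASURE$(i,y)$ to $E$.
3. *$S\ne[n]$, and some $\mathcal U_j$ has a vertex $v\notin C$.* Sample $\hat v$. If $\mathcal R(\hat v)\in S$, add $v$ to $C$. Otherwise add $\mathcal R(\hat v)$ to $S$ with anchor $\hat v$.
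4. *Otherwise,* return $(\mathcal U_j)_{j\in S}$.

**Theorem 3.** *In every $L$-bit game and under any tie-breaking,* INFER-SEARCH *identifies the regions with at most*
$$\min\{V,\Phi\}+O\big(mn(L+\log m)\big)$$
*samples, in time $\mathrm{poly}(m,n,L,\Phi)$. If ties favor the leader, at most $\min\{V,\Phi\}$ further samples yield an optimal commitment. No further samples are needed under the promise that every region meeting $\Delta$ is full-dimensional.*

The proof uses five claims. The first supplies the points that the algorithm needs.

**Claim 4.** *(a) For every integer $v\ge0$, the vector $\hat v$ is generic. If $h\in\mathcal H$ and $h\cdot v\ne0$, then $h\cdot\hat v$ has the sign of $h\cdot v$. In particular, $v\in\mathcal P_{\mathcal R(\hat v)}$.*

*(b) Let $H\subseteq\mathcal H$. If $v$ is a vertex of $\{x\ge0:h\cdot x\ge0\ \forall h\in H\}$, then $v$ and $\hat v$ are short. If the system $x>0$, $h\cdot x>0$ $(h\in H)$ is feasible, a short generic solution can be computed in polynomial time.*

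*Proof.* (a) Let $\gamma=(1,B,\dots,B^{m-1})$. Since $D(1+B+\dots+B^{r-1})=B^r-1$, the last nonzero term of $h\cdot\gamma$ outweighs all earlier ones, and $0<|h\cdot\gamma|<B^m$. The assertions follow because $h\cdot v$ is an integer.

(b) By Cramer's rule, the entries of a vertex are at most $(mD)^m$. If the strict system is feasible, take a basic feasible solution of $x\ge\mathbf 1$, $h\cdot x\ge1$ $(h\in H)$, and multiply it by the absolute determinant of its basis. This gives an integer solution $v$ with entries at most $(mD)^m$, and $\hat v$ is a generic solution by (a). In both cases the entries of $\hat v$ are at most $B^m((mD)^m+1)\le K$. □

A hyperplane has $m$ coefficients, and a binary search from an anchor costs $O(m(L+\log m))$ samples. The next claim needs only two searches of that length.

**Claim 5.** *There is a deterministic polynomial-time procedure* MEASURE$(j,y)$ *with the following guarantee. Given $j\in S$ and a rational $y\in\mathcal U_j\setminus\mathcal P_j$, it uses $O(m(L+\log m))$ samples and returns a record $(j,k,h,y')$ for a pair $\{j,k\}$ that is not determined.*

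*Proof.* Write $q=q_j$, and for $k\ne j$ define
$$c_k=\frac{u_k-u_j}{(u_j-u_k)\cdot q}.$$
The denominator is a positive integer, and $c_k\cdot q=-1$. If $z$ is short, then $c_k\cdot z$ has height at most $G=mDK$. The oracle must answer $j$ at $x$ if every $c_k\cdot x$ is negative. It cannot answer $j$ if one of them is positive.

*Step 1: a short point outside $\mathcal P_j$.* Write $y$ as a nonnegative combination of at most $m$ vertices of $\mathcal U_j$. At least one of them is outside $\mathcal P_j$. A short vector $v$ lies in $\mathcal P_j$ if and only if $\mathcal R(v+q/(2G))=j$, because a positive value of $c_k\cdot v$ is at least $1/G$. So $m$ samples find a vertex $z_0\in\mathcal U_j\setminus\mathcal P_j$.

*Step 2: comparisons.* Let $z_r=e_r$ for $r\in[m]$. Let $(s_0,\dots,s_m)$ be the lexicographic maximum of the tuples $(c_k\cdot z_0,\dots,c_k\cdot z_m)$, attained at $k^*$. Then $s_0>0$ and $(s_1,\dots,s_m)=c_{k^*}$.

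Suppose that $s_0,\dots,s_{r-1}$ are known. Let $t$ be rational, with $t\ge0$ if $r=0$. Let $A$ be the larger of $G$ and the height of $t$, let $\epsilon=1/(8A^3)$, and define
$$x^\pm(r,t)=\sum_{a<r}\epsilon^a(z_a+s_aq)+\epsilon^r(z_r+tq)\pm\epsilon^{r+1}q .$$
We use the minus sign only for $r=m$. We have
$$c_k\cdot x^\pm(r,t)=\sum_{a<r}\epsilon^a(c_k\cdot z_a-s_a)+\epsilon^r(c_k\cdot z_r-t)\mp\epsilon^{r+1}.\tag{1}$$
Every nonzero coefficient of this polynomial in $\epsilon$ has absolute value in $[A^{-2},2A]$. Since $2A\epsilon/(1-\epsilon)<A^{-2}$, the sign of (1) is that of its first nonzero coefficient. The same estimate shows that the total coefficient of $q$ in $x^\pm(r,t)$ is positive, so this vector is a valid sample.

If the tuple of $k$ does not begin with $s_0,\dots,s_{r-1}$, then (1) is negative by maximality. For the remaining $k$, we have $c_k\cdot x^+(r,t)<0$ if $c_k\cdot z_r\le t$, and $c_k\cdot x^+(r,t)>0$ otherwise. The largest value of $c_k\cdot z_r$ among these $k$ is $s_r$. Hence
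$$\mathcal R(x^+(r,t))=j\iff s_r\le t .$$

*Step 3: finding the tuple.* Find $s_0$ with $O(\log G)$ comparisons. Next test $s_1,s_2,\dots$ for zero. Each test takes two comparisons, since $s_r=0$ if and only if $-1/G<s_r\le0$. Let $s_{r^*}$ be the first nonzero entry, which exists because $c_{k^*}\ne0$. Find it with $O(\log G)$ comparisons.

For $r>r^*$, the number $s_r/|s_{r^*}|$ is, up to sign, a ratio of two entries of $u_{k^*}-u_j$. Its height is at most $D$, so $O(L)$ comparisons find it. The total is $O(\log G+mL)=O(m(L+\log m))$.

*Step 4: the record.* By (1), $c_k\cdot x^-(m,s_m)$ is positive if $c_k=c_{k^*}$ and negative otherwise. Scale $x^-(m,s_m)$ to an integer vector $v$, put $y'=\hat v$, and sample $k=\mathcal R(y')$. By Claim 4(a), $k\ne j$ and $c_k=c_{k^*}$. Let $h$ be the primitive integer vector in the direction of $-c_{k^*}$. Then $(j,k,h,y')$ is a record. Finally, $h\cdot z_0<0$ although $z_0\in\mathcal U_j$, so $\{j,k\}$ was not determined. □

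**Claim 6.** MEASURE *is called at most $2n-3$ times.*

*Proof.* Regard the records as edges of a graph on $[n]$, and let $\kappa$ be its number of components. Consider
$$\Psi=\dim W-(m-1)\kappa,$$
which is initially $n$. A new record for $\{j,k\}$ restricts $w_j-w_k$ to a line inside $W_{jk}$. It therefore lowers $\dim W$ by $\dim W_{jk}-1$, which is at least $1$ by Claim 5.

If $j$ and $k$ lie in different components, then $W_{jk}=\mathbb R^m$, because a component can be translated freely. Such a record leaves $\Psi$ unchanged, and there are at most $n-1$ of them. Every other record lowers $\Psi$ by at least $1$.

The space $W$ contains the $m\kappa$-dimensional space of tuples that are constant on components. Once $E\ne\emptyset$, the tuple $u\in W$ is not of this form, so $\Psi\ge\kappa+1\ge2$. There are thus at most $n-2$ records of the second kind. □

**Claim 7.** *If Rules 1 and 2 do not apply, then $\mathcal U_j=\mathcal P_j^S$ for all $j\in S$.*

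*Proof.* Since Rule 1 does not apply, an action $k\notin S$ occurs in no record. Hence $W_{jk}=\mathbb R^m$, and $\{j,k\}$ is not determined. It follows that $\mathcal U_j\supseteq\mathcal P_j^S$ for every $j\in S$.

Suppose that one inclusion is strict. As $\mathcal U_j$ is convex and full-dimensional and $\mathcal P_j^S$ is closed, the difference contains an open set, and so a generic point. That point is interior to $\mathcal P_i^S\subseteq\mathcal U_i$ for some $i\in S\setminus\{j\}$. Then Rule 2 applies, a contradiction. □

**Claim 8.** *At all times, $|C|\le\min\{V,\Phi\}$.*

*Proof.* When $v$ enters $C$, it is a vertex of some $\mathcal P_j^S$ by Claim 7. By Claim 4(a), some action of $S$ is a best response to $v$ among all $n$ actions, so $v\in\mathcal P_j$. For every $S'\supseteq S$ we have $v\in\mathcal P_j^{S'}\subseteq\mathcal P_j^S$, so $v$ is also a vertex of $\mathcal P_j^{S'}$.

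Consequently $C\subseteq\mathcal V([n])$. Also $C\subseteq\mathcal V(S_0)$, where $S_0$ is the value of $S$ at the latest insertion into $C$. Rule 3 ensures that $|S_0|\le n-1$.

To bound $|\mathcal V(S_0)|$, add a constant to all follower payoffs to make them positive. This changes no region. The set
$$Q=\{x\ge0:u_j\cdot x\le1\ \text{ for all }j\in S_0\}$$
is an $m$-dimensional polytope with at most $m+n-1$ facets. Each $\mathcal P_j^{S_0}$ is the cone over its face $u_j\cdot x=1$, so every ray in $\mathcal V(S_0)$ passes through a nonzero vertex of $Q$. The origin is also a vertex of $Q$, and Theorem 2 gives $|\mathcal V(S_0)|\le\Phi$. □

*Proof of Theorem 3.* We first check that the rules can be carried out. Each call MEASURE$(i,y)$ has a generic $y\in\mathcal U_i$ with $\mathcal R(y)\ne i$, so $y\notin\mathcal P_i$. In the second case of Rule 1, the positive vector $y$ strictly violates one inequality of each $\mathcal U_i$. Claim 4(b) gives a short generic $q$ that violates the same inequalities, and $\mathcal R(q)\notin S$ because $\mathcal P_i\subseteq\mathcal U_i$. Claim 4 also provides the points needed in Rules 2 and 3.

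Every iteration before the last enlarges $S$, $E$ or $C$. Enlarging $S$ or $C$ costs one sample, and enlarging $E$ costs $O(m(L+\log m))$. Claims 6 and 8 give termination and the sample bound.

At termination $\mathcal U_j=\mathcal P_j^S$ by Claim 7, which settles the case $S=[n]$. Otherwise every vertex of $\mathcal P_j^S$ lies in $C$ and hence in $\mathcal P_j$. By convexity, $\mathcal P_j^S=\mathcal P_j$. These cones cover the orthant, so no other region contains a generic point. The output is therefore correct.

If $S=[n]$, or under the promise, all regions meeting $\Delta$ are known, and linear programming gives an optimal commitment. Otherwise let $p\in\mathcal P_k\cap\Delta$ attain the optimal value $\ell_k\cdot p$, and choose $j\in S$ with $p\in\mathcal P_j$. The set $\mathcal P_j\cap\mathcal P_k$ is a face of $\mathcal P_j$, so the optimum is also attained at a vertex of $\mathcal P_j$. It suffices to sample each member of $C$ and keep the one that is best for the leader.

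For the running time, note that the output of MEASURE is computed from the two short vectors $q$ and $z_0$. Bit lengths therefore stay polynomial throughout. Apart from vertex enumeration, every step is linear algebra or linear programming. In Rule 3 each cone has at most $m+n-2$ inequalities, so its vertices can be listed by trying
$$\binom{m+n-2}{m-1}=\prod_{a=1}^{n-1}\Big(1+\frac{m-1}{a}\Big)\le\prod_{a=1}^{n-1}\Big(1+\frac{\lfloor m/2\rfloor}{a}\Big)^2\le\Phi^2$$
sets of tight inequalities. □

**Corollary 9.** *For $m\ge2$ and $n\ge3$, the regions and an optimal commitment can be found deterministically with $O(\Phi+mnL)$ samples.*

*Proof.* For $m\le3$ the factor $\log m$ is constant. For $m\ge4$, Vandermonde's identity gives $\Phi\ge\binom{n-1}{2}\binom{\lfloor m/2\rfloor}{2}=\Omega(m^2n^2)$, which absorbs $mn\log m$. □

## Hardness Results

We now show that both terms of Corollary 9 are necessary. Each construction has $n-1$ *ordinary* follower actions and one *hidden* action $*$. The leader receives $1$ if the follower plays $*$, and $0$ otherwise. Finding an optimal commitment then means finding a point of $\mathcal P_*$. In every instance used for Theorem 10 this region is full-dimensional, so the bounds also apply to identifying the regions. They hold even if the oracle reveals the whole set of best responses. In this section, regions and vertices are taken inside $\Delta$.

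**Theorem 10.** *Let $m\ge2$, $n\ge3$ and $L\ge(2\min\{m,n\}+5)\log_2(m+n)+3$. Suppose that an algorithm uses at most $T$ samples and finds an optimal commitment with probability at least $2/3$ in every $L$-bit game. Then*
$$T+1\ge\max\left\{\frac{2\Phi}{3},\ \frac{(m-1)(n-2)L}{16}\right\}.$$
*If the algorithm is deterministic, then $T+1\ge\Phi$. In particular, the deterministic and randomized sample complexities are both $\Theta(\Phi+mnL)$.*

We will use the following observation. Fix the algorithm's random bits and run it against the ordinary actions alone. If it tries to exceed $T$ samples or gives no output, stop it with an arbitrary output. Call this the *base run*. It produces at most $T+1$ points, namely its samples and its output. The real run agrees with the base run until a sample lands in $\mathcal P_*$. So the real run can succeed only if a point of the base run lies in $\mathcal P_*$.

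The first lemma hides an action at a prescribed point. Given ordinary columns $b_j\in[-1,1]^m$ and $v\in\Delta$, let $J(v)$ be the set of ordinary best responses to $v$. Define
$$a_v=\frac1{|J(v)|}\sum_{j\in J(v)}b_j-\sum_{i:v_i=0}e_i,\qquad \psi_v(p)=\max_jb_j\cdot p-a_v\cdot p .$$
Then $\psi_v\ge0$ on $\Delta$, and $\psi_v(v)=0$.

**Lemma 11.** *Let $X\subset\Delta$ be finite, $0<\eta\le1$ and $2^L\ge8/\eta$. Suppose that $\|b_j-b_k\|_\infty\ge\eta$ for $j\ne k$, and that*
$$\max\{\psi_v(p),\psi_{v'}(p)\}>2\eta\quad\text{for all }p\in\Delta\text{ and all distinct }v,v'\in X.\tag{2}$$
*Let $\Gamma_v$ have ordinary columns $b_j/4$ and hidden column $(a_v+\eta\mathbf 1)/4$, with all entries rounded to the nearest multiple of $2^{-L}$. Then each $\Gamma_v$ is an $L$-bit game with distinct columns. The regions of $*$ in the games $\Gamma_v$, $v\in X$, are full-dimensional and pairwise disjoint.*

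*Proof.* All entries lie in $[-1,1]$. Multiply them by $4$. On this scale rounding moves an entry by at most $2^{1-L}\le\eta/4$, so the ordinary columns remain distinct. The advantage of $*$ over the best ordinary action at $p$ is within $\eta/2$ of $\eta-\psi_v(p)$.

This advantage is positive at $v$, so the hidden column differs from the others and its region is full-dimensional. It is nonnegative only where $\psi_v(p)\le3\eta/2$, so (2) gives disjointness. □

Next we realize the dual cyclic polytope by a Cauchy matrix with alternating row signs. This choice keeps the required precision low.

**Lemma 12.** *Let $N=m+n-1$ and $d=\min\{m,n\}$, with $n\ge3$. There are $n-1$ ordinary columns and a set $X$ of $\Phi$ points that satisfy the separation conditions of Lemma 11 with $\eta=N^{-2d-5}$.*

*Proof.* Index the ordinary actions by $j=m+1,\dots,N$, and let
$$b_j(i)=\frac{(-1)^{m-i+1}}{j-i}\qquad(i\in[m]).$$
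Any two columns differ by at least $N^{-2}$ in row $m$. Define the *slacks* of $x$ by $\sigma_i(x)=x_i$ for $i\le m$, and $\sigma_j(x)=\max_kb_k\cdot x-b_j\cdot x$ for $j>m$.

*The points.* Let $Z\ne[m]$ be a Gale set. By Theorem 2 there are $\Phi$ of these. Choose the sign of $f(t)=\pm\prod_{z\in Z}(t-z)$ so that $f\ge0$ on $[N]$, and let $\omega(t)=\prod_{i=1}^m(t-i)$. Since $\omega'(i)$ has sign $(-1)^{m-i}$, partial fractions give
$$\frac{f(t)}{\omega(t)}=\lambda+\sum_{i=1}^m\frac{(-1)^{m-i}x_i}{t-i},\qquad x_i=\frac{f(i)}{|\omega'(i)|}\ge0,\quad\lambda=\pm1 .$$
At $t=j>m$ the right side is $\lambda-b_j\cdot x$. The left side is nonnegative there and vanishes exactly when $j\in Z$. As $Z\ne[m]$, we have $x\ne0$, and $Z$ contains some $j>m$. Hence $\lambda=\max_jb_j\cdot x$, and the slacks that vanish at $v_Z=x/\|x\|_1$ are exactly those indexed by $Z$. Let $X$ consist of the points $v_Z$.

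*No point has $m+1$ very small slacks.* Let $p\in\Delta$, let $Y\subseteq[N]$ have size $m+1$, and let $\tau=\max_{t\in Y}\sigma_t(p)$. We claim that $\tau\ge N^{-2d-3}$.

Put $I=[m]\setminus Y$, $J=Y\setminus[m]$ and $r=|I|$. Then $|J|=r+1$, so $r\le d$. Consider the polynomial
$$g(t)=\Big(\max_kb_k\cdot p+\sum_{i\in I}\frac{(-1)^{m-i}p_i}{t-i}\Big)\prod_{i\in I}(t-i),$$
of degree at most $r$. At $t=j\in J$, the first factor differs from $\sigma_j(p)$ by at most $\sum_{i\in Y\cap[m]}p_i\le m\tau$. So $|g(j)|\le(m+1)\tau N^r\le N^{r+1}\tau$. Lagrange interpolation at the $r+1$ integers in $J$ gives, for $i\in I$,
$$p_i\le|g(i)|\le(r+1)N^r\cdot N^{r+1}\tau\le N^{2r+2}\tau .$$
The other coordinates of $p$ are at most $\tau$. Summing over all coordinates gives $1\le N^{2d+3}\tau$, as claimed.

*Separation.* By definition,
$$\psi_{v_Z}(p)=\frac1{|Z\setminus[m]|}\sum_{j\in Z\setminus[m]}\sigma_j(p)+\sum_{i\in Z\cap[m]}\sigma_i(p)\ \ge\ \frac1N\max_{t\in Z}\sigma_t(p).$$
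The union of two distinct Gale sets has at least $m+1$ elements. The maximum in (2) is therefore at least $N^{-2d-4}=N\eta>2\eta$. □

For the second term, the leader must be forced to learn many coefficients exactly while each sample reveals only a constant number of bits.

**Lemma 13.** *Under the hypotheses of Theorem 10, $T+1\ge(m-1)(n-2)L/16$.*

*Proof.* Let $M=\lfloor2^{L-3}/n^2\rfloor$. The hypothesis implies $L\ge4\log_2n+8$, so $M\ge2^{L/2}$. There are $R=(m-1)(n-2)$ pairs $(j,i)$ with $1\le j\le n-2$ and $2\le i\le m$. For each, draw $\theta_{ji}$ independently and uniformly from $\{jM+1,\dots,(j+1)M\}$. The ordinary columns are
$$b_0=0,\qquad b_j=h_1+\dots+h_j,\qquad\text{where } h_j=e_1-\sum_{i\ge2}\theta_{ji}e_i .$$
Independently draw a uniform pair $(j,i)$, and let
$$b_*=b_{j-1}+\tfrac12h_j+\tfrac18e_i-nM\sum_{i'\ne1,i}e_{i'} .$$
After multiplication by $8$, all entries are integers of absolute value at most $8n^2M\le2^L$. The columns have distinct first entries. After rescaling, this is an $L$-bit game.

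*The hidden region.* At $\theta_{ji}e_1+e_i$ the best ordinary actions are $j-1$ and $j$, and $*$ is strictly better. So $\mathcal P_*$ is full-dimensional. For $p\in\Delta$, put $s=\sum_{i'\ne1,i}p_{i'}$. Then
$$b_*\cdot p-\max\{b_{j-1}\cdot p,\ b_j\cdot p\}=\frac{p_i}8-\frac{|h_j\cdot p|}2-nMs\ \le\ \frac{p_i}8-\frac{|p_1-\theta_{ji}p_i|}2-\frac{nMs}2 .$$
Thus $p\in\mathcal P_*$ implies
$$|p_1-\theta_{ji}p_i|\le p_i/4\quad\text{and}\quad s\le p_i/4 .$$
When these two inequalities hold, we say that $p$ *names* the triple $(j,i,\theta_{ji})$. A point names at most one triple. Indeed, $p_i$ must be positive and the unique largest of $p_2,\dots,p_m$. The value $\theta_{ji}$ is the integer nearest to $p_1/p_i$, and its range determines $j$.

*Few transcripts.* In the base run, a fixed sample $p$ has at most three possible answers as $\theta$ varies. For $p=e_1$ the answer is always $n-2$. Otherwise $h_j\cdot p$ has the sign of $p_1/(1-p_1)-\bar\theta_j$, where $\bar\theta_j$ is a weighted average of $\theta_{j2},\dots,\theta_{jm}$. These averages lie in the disjoint increasing intervals $(jM,(j+1)M]$. So the signs are nonincreasing in $j$, they determine the set of best responses, and at most one of them depends on $\theta$.

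*Counting.* Fix the random bits so that the algorithm succeeds with probability at least $2/3$ over the random game. Let $\chi(\theta)$ be the number of pairs $(j,i)$ for which a point of the base run names $(j,i,\theta_{ji})$. The base run does not depend on the hidden pair, so
$$\tfrac23\le\mathbb E[\chi]/R\le\tfrac13+\Pr[\chi\ge R/3].$$
There are at most $3^T$ transcripts, and each has at most $2^{T+1}$ subsets of points. A fixed subset that names values for $\lceil R/3\rceil$ distinct pairs is entirely correct with probability at most $M^{-R/3}$. Hence $1/3\le2\cdot6^TM^{-R/3}$. This gives $6^{T+1}\ge2^{RL/6}$, and so $T+1\ge RL/16$. □

*Proof of Theorem 10.* Lemmas 11 and 12 give $\Phi$ games of precision $L$ with the same ordinary columns and pairwise disjoint hidden regions. For fixed random bits the base run is the same in all of them, so the algorithm succeeds in at most $T+1$ games. A deterministic algorithm therefore has $T+1\ge\Phi$. Averaging over the random bits gives $T+1\ge2\Phi/3$ in general.

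Lemma 13 supplies the other term. Since $\Phi\ge3$ and $L\ge21$, these bounds give $T=\Omega(\Phi+mnL)$, which Corollary 9 matches. □

Lemma 11 also explains the term $V$ in Theorem 3.

**Theorem 14.** *There is an absolute constant $c$ with the following property. Let $b_1,\dots,b_{n-1}\in[-1,1]^m$ form any $L_0$-bit game, with $V$ vertices. Let $\Gamma$ have the columns $b_j/4$ and the dominated column $-\mathbf 1$, so that it has the same vertices. Let $L\ge cm(L_0+\log(mn))$. Every deterministic algorithm that identifies the regions of all $L$-bit games uses at least $V$ samples on $\Gamma$. Every randomized one with error at most $1/3$ uses at least $V/3$ in expectation.*

*Proof.* Let $X$ be the set of vertices. If $v\in X$ and $\psi_v(p)=0$, then $p$ vanishes wherever $v$ does, and every action of $J(v)$ is a best response to $p$. So $p$ satisfies all equations that define the vertex $v$, and $p=v$.

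For distinct $v,v'\in X$, the number $\min_{p\in\Delta}\max\{\psi_v(p),\psi_{v'}(p)\}$ is therefore positive. It is the value of a linear program in $m+1$ variables whose constraints can be scaled to have integer coefficients of absolute value at most $3n2^{L_0}$. By Cramer's rule it is at least $2^{-O(m(L_0+\log(mn)))}$. For large enough $c$, Lemma 11 applies, and rounding leaves the columns $b_j/4$ unchanged.

The correct outputs for $\Gamma$ and $\Gamma_v$ differ, and the two runs agree until a sample lands in the hidden region of $\Gamma_v$. The run on $\Gamma$ must therefore sample that region: always in the deterministic case, and with probability at least $1/3$ in the randomized case. These $V$ regions are disjoint. □

## Conclusion

Learning an optimal commitment takes $\Theta(\Phi+mnL)$ samples in the range of Theorem 10. The first term is the largest number of vertices that $n-1$ follower actions can create, and the remaining action may be hidden at any of them. The second term is the number of bits in the follower's payoff matrix. INFER-SEARCH attains both at once.

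The upper bound holds for every $L$, whereas the lower bound requires $n\ge3$ and $L=\Omega(\min\{m,n\}\log(m+n))$. We do not determine the complexity at lower precision. We also leave a gap of at most a factor $O(n^2)$ when different follower actions may have equal payoff columns.

## Appendix

### Other Encodings

Bacchiocchi et al. (2025) allow each payoff to be a fraction with its own denominator. The sample bound extends to this model and to any other finite encoding.

**Theorem 15.** *Suppose that the follower's payoffs lie in a known finite set $\Sigma\subset\mathbb Q$. If running time is unrestricted, the sample bounds of Theorem 3 hold with $O(mn\log|\Sigma|)$ in place of $O(mn(L+\log m))$.*

*Proof.* Multiply by a common denominator of $\Sigma$ and run INFER-SEARCH at the resulting precision. Change only the searches in Step 3 of MEASURE.

Given $q$ and $z_0$, each of $s_0$ and $s_{r^*}$ is a function of the columns $u_j$ and $u_{k^*}$. It therefore has at most $|\Sigma|^{2m}$ possible values. Each later ratio $s_r/|s_{r^*}|$ is a function of four payoffs and has at most $|\Sigma|^4$ possible values. Binary search in the sorted lists of possible values makes a call to MEASURE cost $O(m\log|\Sigma|)$ samples. □

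For $L$-bit fractions this gives $O(\Phi+mnL)$ samples. Theorem 10 carries over after changing $L$ by a constant factor, so this bound is again tight. To keep the running time of Theorem 3, observe that clearing all denominators gives an integer game with $O(mnL)$-bit entries. Running INFER-SEARCH at that precision uses $\min\{V,\Phi\}+O(m^2n^2L)$ samples.

### Equal Columns

**Theorem 16.** *Allow $u_j=u_k$, provided that no two actions have equal columns for both players. Suppose that both players have $L$-bit payoffs and that ties favor the leader. Then an optimal commitment can be found deterministically with $O\big(n^2(m(L+\log m)+\Phi)\big)$ samples.*

*Proof.* Rescale both matrices to integers. Let $g_{jk}=u_j-u_k$ if this is nonzero, and $g_{jk}=\ell_j-\ell_k$ otherwise. Define cones $\tilde{\mathcal P}_j^S\subseteq\mathcal P_j^S$ with $g_{jk}$ in place of $u_j-u_k$. For each $S$ they cover the orthant. The oracle answers $j$ at $x$ if all $g_{jk}\cdot x$ are positive, and does not answer $j$ if one is negative. Hence the proof of Claim 5 applies with $g_{jk}$ in place of $u_j-u_k$.

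Run INFER-SEARCH, but call a pair determined only when it has a record. There are at most $\binom n2$ calls to MEASURE, and the proof of Claim 7 gives $\mathcal U_j=\tilde{\mathcal P}_j^S$ whenever Rules 1 and 2 do not apply. For $|S|\le n-1$, a pyramid over $\tilde{\mathcal P}_j^S\cap\Delta$ has dimension $m$ and at most $m+n-1$ facets. By Theorem 2, $\tilde{\mathcal P}_j^S$ has at most $\Phi$ vertices. Since $S$ takes at most $n$ values, Rule 3 uses at most $n^2\Phi$ samples.

Let $p\in\mathcal P_k\cap\Delta$ attain the optimal value $\ell_k\cdot p$. Optimality implies $p\in\tilde{\mathcal P}_k^{[n]}$, so linear programming finishes the task if $S=[n]$. Otherwise the vertex tests show that $\tilde{\mathcal P}_j^S\subseteq\mathcal P_j$ for all $j\in S$. Choose $j\in S$ with $p\in\tilde{\mathcal P}_j^S$. Then $\tilde{\mathcal P}_j^S\cap\mathcal P_k$ is a face of $\tilde{\mathcal P}_j^S$ and contains an optimal vertex. Sampling all vertices of the final cones, at most $n\Phi$ in total, finds an optimal commitment. □
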